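# A Short Proof of Efficient Approximation of Second and Third Degree Polynomials by the Multi-layer Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Gopalakrishnan, Jiang, Chen and Manry: every real polynomial of degree two or three can be approximated to any accuracy by a sparse network with polynomial activations and direct input-output connections, using one free parameter per monomial. For a cubic in $N$ variables, each of the $N(N+1)/2$ hidden units is the cube of a rescaled second derivative of the part still to be mapped. The proof uses one identity and one pass through the Hessian matrix, and it covers degenerate polynomials. On bounded sets the units can be replaced by sigmoids, at the cost of one scale factor shared by the whole network.

## I. Introduction

We consider how few weights a multi-layer perceptron (MLP) needs in order to approximate a given polynomial. Gopalakrishnan, Jiang, Chen and Manry [1] stated that in degrees two and three, one weight per monomial is enough. They derived the weights for a cubic in three variables from sixteen coefficient equations. Reznick [2] found the same connection pattern as a canonical form for general complex homogeneous cubics in any number of variables, and his is the simplest earlier argument that we know. Here we keep the network of [1], and its order of treating the widest units first, but obtain every unit from a single formula. Section II describes the networks and states the theorem. Section III proves it, using no outside result, and compares the proof with the earlier ones. Sigmoidal units are treated in Section IV, and examples follow in Section V.

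## II. Efficient Networks

A real polynomial of degree at most $P$ in $\mathbf{x}=(x_1,\dots,x_N)$, called a Gabor polynomial in [1], has $L=\binom{N+P}{P}$ coefficients. The three layer networks considered here compute

$$y(\mathbf{x})=A(\mathbf{x})+\sum_{m=1}^{N_h}\left(a_m\,net_m^2+b_m\,net_m^3\right). \tag{1}$$

Each $net_m$ is a linear form in the inputs. The affine function $A$ holds the $N$ direct input-output weights and the output threshold. As in [1], weights fixed at one are not counted, and the network is *efficient* if it has $L$ free parameters.

The *third degree network* is that of [1]. It has one unit for each pair $1\le i\le j\le N$, so $N_h=N(N+1)/2$, and unit $(i,j)$ reads only $x_i,\dots,x_j$.

- If $i<j$, then $b=1$, while $a$ and the input weights are free.
- If $i=j$, then $net=x_i$, while $a$ and $b$ are free.

In both cases the unit has $j-i+2$ parameters, one for each of the monomials $x_ix_j$ and $x_ix_kx_j$ with $i\le k\le j$. Every monomial of degree two or three occurs in exactly one of these lists. Together with $A$, this gives $L$ parameters.

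The *second degree network* has $N$ units. Unit $i$ has $net=x_i+\sum_{k>i}w_{ik}x_k$, a free coefficient $a$, and $b=0$. It has one parameter for each monomial $x_ix_k$ with $k\ge i$, so the total is again $L$.

The following is Theorem 1 of [1], with the networks made explicit.

**Theorem 1.** *Let $P$ be 2 or 3, let $f$ be any real polynomial of degree at most $P$ in $N\ge1$ variables, and let $\varepsilon>0$. The $L$ parameters of the degree $P$ network can be chosen so that every coefficient of $y-f$ is less than $\varepsilon$ in absolute value. In particular, $f$ can be approximated uniformly on every bounded set.*

## III. Mapping of the Polynomials

We write $\partial_k=\partial/\partial x_k$. For an affine function $g$, the constant $\partial_kg$ is denoted by $g_k$.

### A. Third Degree Mapping

For affine $g$ the chain rule gives $\partial_i\partial_j(g^3)=6g_ig_j\,g$, also when $i=j$. Hence, if $g_ig_j\neq0$, the real affine function

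$$u=\frac{g}{\sqrt[3]{6g_ig_j}}\qquad\text{satisfies}\qquad \partial_i\partial_j(u^3)=g. \tag{2}$$

Thus a suitable cube cancels an entry of the Hessian of a cubic. We cancel all the entries, from the corner to the diagonal.

*Proof of Theorem 1 for $P=3$.* Start with the residual $r=f$, and visit the pairs $i\le j$ in order of decreasing $j-i$, breaking ties arbitrarily. We keep $\deg r\le3$, and $\partial_p\partial_qr=0$ for every pair $(p,q)$ already visited. A pair visited before $(i,j)$ has an index outside $[i,j]$, so its zero survives any change of $r$ by a polynomial in $x_i,\dots,x_j$. At $(i,j)$ we make two such changes.

1. Add $t_{ij}\,x_ix_j(x_i+x_j)$ to $r$, with $|t_{ij}|<\varepsilon/2$, so that the affine function $g=\partial_i\partial_jr$ has $g_ig_j\ne0$. The addition shifts $g_i$ and $g_j$ by nonzero constants times $t_{ij}$, so at most two values of $t_{ij}$ fail.

2. Subtract $u_{ij}^3$ from $r$, where $u_{ij}$ is given by (2). This makes $\partial_i\partial_jr=0$. Moreover $g$, and hence $u_{ij}$, involves only $x_i,\dots,x_j$. Indeed, for $k<i$ the pair $(k,j)$ has been visited, so $g_k=\partial_i(\partial_k\partial_jr)=0$. For $k>j$ the pair $(i,k)$ serves in the same way.

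At the end all second derivatives of $r$ vanish, so $r$ is affine, and

$$r+\sum_{i\le j}u_{ij}^3=f+\sum_{i\le j}t_{ij}\,x_ix_j(x_i+x_j). \tag{3}$$

Different pairs contribute different monomials to the last sum, so its coefficients are less than $\varepsilon$ in absolute value.

The left side of (3) is the required network. Writing $u_{ij}=\ell+\theta$ with $\ell$ linear, we have $u_{ij}^3=3\theta\ell^2+\ell^3$ up to an affine term, which goes into $A$. For $i<j$, take $net=\ell$ and $a=3\theta$. For $i=j$ and $\ell=wx_i$, take $a=3\theta w^2$ and $b=w^3$. ∎

### B. Second Degree Mapping

With one derivative in place of two, the procedure is Lagrange's classical completion of the square.

*Proof of Theorem 1 for $P=2$.* Start with $r=f$ and take $i=1,\dots,N$ in turn, where $r$ involves only $x_i,\dots,x_N$ at step $i$. Add $t_ix_i^2$, with $|t_i|<\varepsilon$, so that $g=\partial_ir$ has $g_i\ne0$. Then subtract $g^2/(2g_i)$. This makes $\partial_ir=0$ and so removes $x_i$. The final residual is constant. Up to an affine term, the square subtracted at step $i$ is

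$$\frac{g_i}{2}\Big(x_i+\sum_{k>i}\frac{g_k}{g_i}\,x_k\Big)^2,$$

which is a unit of the required form. The network therefore computes $f+\sum_i t_ix_i^2$. ∎

Theorem 1 is now proved. For several outputs, apply it to each output with its own hidden units.

### C. Relation to Earlier Proofs

The derivation in [1] expands the network for $N=3$. It solves ten nonlinear equations for the cubic coefficients and then six linear equations for the quadratic ones. The case of general $N$ is asserted, and vanishing coefficients, which can make the equations unsolvable, are not discussed. Formula (2) replaces both sets of equations for every $N$.

Reznick [2, Theorem 1.4] proved that a general complex cubic form $p$ is uniquely a sum of cubes of linear forms $\ell_{ij}(x_i,\dots,x_j)$, $i\le j$. He was motivated in part by Reichstein's completion of the cube [3], which uses the simultaneous diagonalization of two quadratic forms. Reznick writes $\partial_Np$ as a triangular sum of squares, itself obtained by induction. He then integrates the squares, subtracts the resulting cubes, and repeats with one variable fewer. To reach Theorem 1 by this route, one must also:

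- adapt the two nested inductions to real coefficients;
- check that the forms met along the way are nondegenerate for a dense set of real cubics;
- show that the squares $\ell_{ij}^2$ span the quadratic forms, and solve for the quadratic part of $f$.

The proof in Section III.A has a single induction and uses no theory of quadratic forms. The real cube root handles the signs, and the constant term of $g$ handles the quadratic part. Degeneracy is removed on the spot by avoiding two values of $t_{ij}$, and (3) displays the whole error. For a general real cubic form and $t_{ij}=0$, our cubes coincide with Reznick's, by his uniqueness statement. What we contribute is the shorter derivation.

### D. Pattern Storage

The same procedure yields the storage result that motivated [1].

**Corollary 1.** *Let $L=\binom{N+3}{3}$ input patterns be given, and suppose that no nonzero polynomial of degree at most three vanishes on all of them. The third degree network can fit any $L$ real target values to any accuracy. It fits them exactly whenever the target vector lies outside the zero set of a certain nonzero polynomial.*

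*Proof.* By hypothesis, interpolation is a linear bijection from target vectors to polynomials $f$ of degree at most three. Theorem 1 gives the first claim.

For the second, run the procedure with every $t_{ij}=0$. It realizes $f$ exactly if all the pivots $g_ig_j$ are nonzero. Since $u_{ij}^3=g^3/(6g_ig_j)$, the successive pivots are rational functions of the coefficients of $f$, with denominators built from the numerators of earlier pivots. None vanishes identically. Indeed, for $f=\sum_{i\le j}(x_i+\dots+x_j)^3$, step $(i,j)$ finds $g=6(x_i+\dots+x_j)$, has pivot 36, and removes exactly its own summand. The product of the numerators is the required polynomial. ∎

## IV. Mapping with Sigmoidal Activations

As in [1], the passage to $\sigma(z)=1/(1+e^{-z})$ is a Taylor expansion. Because the units in (3) are pure cubes, they can all be expanded about the same point.

**Corollary 2.** *Let $P$ be 2 or 3. On a bounded set, every real polynomial of degree at most $P$ can be approximated uniformly by a sigmoidal network with the same hidden units and connections as the degree $P$ network. Its weights and thresholds are specified by $L$ parameters and one shared scale factor $\delta$, which depends on the polynomial, the set and the accuracy.*

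*Proof.* Fix a network from Theorem 1, and let $\delta\to0$. For $P=3$, the expansion $\sigma(z)=\frac12+\frac z4-\frac{z^3}{48}+O(z^5)$ gives

$$u^3=-\frac{48}{\delta^3}\Big[\sigma(\delta u)-\frac12-\frac{\delta u}{4}\Big]+O(\delta^2)$$

uniformly for bounded $u$. Substitute this in (3) and move the affine terms into $A$. Unit $(i,j)$ then has $j-i+1$ input weights and one threshold, and all hidden units have the output weight $-48/\delta^3$.

For $P=2$, since $\sigma''(1)\neq0$, we use

$$net^2=\frac{2}{\delta^2\sigma''(1)}\Big[\sigma(1+\delta\,net)-\sigma(1)-\sigma'(1)\,\delta\,net\Big]+O(\delta).$$

Unit $i$ then has threshold one, weight $\delta$ on $x_i$, a further $N-i$ input weights, and one output weight. In both cases the count, apart from $\delta$, is that of Section II. ∎

## V. Examples

We write $x,y,z$ for $x_1,x_2,x_3$ in this section.

First let $N=2$ and $f=3x^2y+3xy^2+6xy$. The mixed derivative is $6(x+y+1)$, so (2) gives $u_{12}=x+y+1$. The residual is then $1-(x+1)^3-(y+1)^3$. The two diagonal steps complete the exact mapping

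$$f=(x+y+1)^3-(x+1)^3-(y+1)^3+1.$$

Next let $N=3$ and $f=6xyz$, for which the equations of [1] have no solution. At the pair $(1,3)$ the mixed derivative is $6y$, so a perturbation is needed. With $t_{13}=3s\neq0$ we get $g=6(sx+y+sz)$. The pairs $(1,3)$, $(1,2)$, $(2,3)$ and $(2,2)$ give, in that order,

$$6xyz+3s\,xz(x+z)=\frac{(sx+y+sz)^3-(sx+y)^3-(y+sz)^3+y^3}{s^2}.$$

The entries $(1,1)$ and $(3,3)$ are already zero when reached, so those units can be omitted. The error tends to zero with $s$.

Finally, approximation cannot be replaced by equality in Theorem 1. For $N=2$, only unit $(1,2)$ produces mixed terms. If its input weights are $w_1$ and $w_2$, realizing $x^2y$ would require both $3w_1^2w_2=1$ and $3w_1w_2^2=0$.

## VI. Conclusions

The efficient mapping theorem of [1] follows by clearing the Hessian of a cubic one entry at a time, with completion of the square as the second degree counterpart. The proof holds for every number of inputs and every real polynomial of degree at most three. It gives the weights and the error explicitly, and in degree three it keeps the connections and the parameter count of the original network. The weights can grow without bound as the error tends to zero, as the second example shows. Degrees above three are not addressed.
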